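\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\M}{\mathcal M}
\newcommand{\ext}{\mathcal E}
\newcommand{\lpr}{\underline P}

\title{Error bounds with guaranteed accuracy for finitely specified coherent lower previsions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a coherent lower prevision on $s$ states is known only on $n$ gambles, the error of this description is the largest distance $\Delta$ between two of its coherent extensions. \v{S}kulj bounded $\Delta$ from above in terms of the extreme points of the credal set. We give a finite formula for $\Delta$ itself, and show that the worst-case ratio of his bound to $\Delta$ is exactly $s-1$.

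Our main result is a new upper bound, computable in polynomial time from the same data, which is never larger than his and exceeds $\Delta$ by a factor of at most $O(\sqrt{s\log s\log(2n)})$. The factor can be lowered to $1+\varepsilon$ by multiplying the running time by $(s/\varepsilon)^{O(s)}$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method achieves the factor $2^{(\log s)^{1-\varepsilon}}$, even when the credal set is a simplex.
\end{abstract}

\section{Introduction}

Coherent lower previsions describe uncertainty by assigning a lower expectation to every gamble, or equivalently by a closed convex set of probability distributions, called a credal set \cite{walley}. In applications only finitely many of these lower expectations can be elicited or computed. A familiar example is a coherent lower probability, which records the values on indicators of events. The missing values are usually filled in by the natural extension, and one would like to know how far the result can be from the model being approximated.

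\v{S}kulj \cite{skulj} formulated this question as the problem of finding the largest distance $\Delta$ between two coherent extensions of an assessment on a finite set $\K$ of gambles. His main theorem states that
\begin{equation}\label{eq-old}
\Delta\le d_{\max}:=\max_{E\in\ext}\ \min_{f\in\K}\ \max_{P\in\ext_f} d_E(E,P).
\end{equation}
Here $\ext$ is the set of extreme points of the credal set $\M$ of the assessment, $\ext_f$ consists of those at which the assessment of $f$ is tight, and $d_E$ is a distance measured on the normal cone at $E$. To our knowledge, \eqref{eq-old} is still the best general computable bound on $\Delta$, and it has not been determined how much larger than $\Delta$ it can be. Other work on the approximation of imprecise probabilities concerns the effect on decisions \cite{troffaes} or the choice of an approximating model from a tractable class \cite{mmv}. In computational geometry, the Hausdorff distance has been studied for two given polytopes \cite{koenig} and for imprecisely located finite point sets \cite{knauer}. In our problem one of the two convex sets is known only through the faces that it must touch.

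We replace \eqref{eq-old} by an equality and by bounds of guaranteed accuracy. Let $s$ be the number of states, $n=|\K|$, $v=|\ext|$ and $m=\dim\M\le s-1$. We first show that $\Delta$ is attained on one of at most $v^{m+1}$ explicit gambles (Theorem~\ref{t-exact}), and that $d_{\max}\le m\Delta$, with a factor that cannot be improved (Theorem~\ref{t-old}). The main result is a bound $d_*$, computable in polynomial time from the assessment and its extreme points, such that
\[
\Delta\le d_*\le d_{\max}
\qquad\text{and}\qquad
d_*\le\sqrt{8m\,\lceil\log_2 (2m)\rceil\,\lceil\log_2 (2n)\rceil}\ \Delta
\]
(Theorem~\ref{t-main}). For polynomially many assessments, the worst-case loss thus falls from linear in the dimension to its square root, up to a logarithmic factor. A second bound has an arbitrarily small relative error, at a cost that is exponential only in the dimension (Theorem~\ref{t-eps}). It is the relevant one for lower probabilities, where $n$ is exponential in $s$. Finally, we show that no polynomial-time bound can be accurate up to a polylogarithmic factor unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{t-hard}).

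The proof of the main result draws on several known ideas. We maximize a determinant, as in John's theorem \cite{john} and the Kiefer--Wolfowitz theorem on optimal designs \cite{kw}. To keep this tractable, we do so over a relaxation obtained by multiplying constraints, in the manner of Sherali and Adams \cite{sa} and Lov\'asz and Schrijver \cite{ls}. Gambles are recovered from the relaxation by reweighting, a device used for rounding by Barak, Kelner and Steurer \cite{bks}, and are then combined by randomized rounding \cite{rt}. Square-root guarantees are also known for the related red-blue set cover problem; see \cite{cmv} for their history and an improvement.

Section~\ref{s-not} fixes the notation. Section~\ref{s-convex} develops the tools from convex analysis, and Section~\ref{s-dist} derives the exact formula and the bounds. Their computation and its limits are the subject of Section~\ref{s-alg}, and Section~\ref{s-concl} lists what remains open.

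\section{Notation and basic results}\label{s-not}

\subsubsection*{Gambles and previsions}
The sample space has $s$ elements. A \emph{gamble} is a vector in $\RR^s$, which carries the standard inner product and the Euclidean norm. A \emph{linear prevision} is a probability mass vector $P$, acting on gambles by $P(h)=P\cdot h$. A \emph{coherent lower prevision} on a set of gambles is the pointwise minimum of a non-empty closed convex set of linear previsions.

\subsubsection*{The assessment and its credal set}
Fix a coherent lower prevision $\lpr_\K$ on a set $\K$ of $n\ge1$ gambles. Its credal set $\M$ is the polytope of linear previsions with $P(f)\ge\lpr_\K(f)$ for all $f\in\K$. By coherence, every face
\[
\M_f=\{P\in\M\colon P(f)=\lpr_\K(f)\},\qquad f\in\K,
\]
is non-empty. The extreme points of $\M$ and $\M_f$ form the sets $\ext$ and $\ext_f$. The \emph{natural extension} is $\underline E(h)=\min_{E\in\ext}E(h)$. We write $V$ for the linear span of $\M-\M$ and $m=\dim V$. If $m=0$ the extension is unique, so we assume $m\ge1$.

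The \emph{normal cone} at $E\in\ext$ is $N_\M(E)=\{h\colon E(h)=\underline E(h)\}$. The distance in \eqref{eq-old} is
\[
d_E(E,P)=\max_{0\ne h\in N_\M(E)}\frac{P(h)-E(h)}{\|h\|}.
\]

\subsubsection*{The error}
For coherent lower previsions defined on all gambles, let $d(\lpr,\lpr')=\max_{\|h\|\le1}|\lpr(h)-\lpr'(h)|$. The \emph{error} $\Delta$ is the supremum of $d(\lpr,\lpr')$ over all pairs of coherent extensions of $\lpr_\K$. Put
\begin{equation}\label{eq-omega}
\omega(h)=\min_{f\in\K}\max_{P\in\ext_f}P(h)-\underline E(h).
\end{equation}
This function is non-negative, continuous and positively homogeneous.

\begin{prop}[\v{S}kulj {\cite[Section 4.2]{skulj}}]\label{p-omega}
The largest difference between two coherent extensions on a gamble $h$ is $\omega(h)$. Hence $\Delta=\max_{\|h\|\le1}\omega(h)$.
\end{prop}

\begin{proof}
The credal sets of the extensions are exactly the closed convex subsets of $\M$ that meet every $\M_f$. The value of an extension at $h$ therefore lies between $\underline E(h)$ and $\underline E(h)+\omega(h)$. The first value is attained by $\M$. The second is attained by the convex hull of points $P_f$, $f\in\K$, where $P_f$ maximizes $P(h)$ over $\ext_f$.
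\end{proof}

\section{Convex analysis on normal cones}\label{s-convex}

\subsection{The error at an extreme point}
Fix $E\in\ext$ and define
\[
a_P=P-E,\qquad \sigma_f(h)=\max_{P\in\ext_f}a_P\cdot h,
\]
\[
B_E=\{h\in V\colon \|h\|\le1,\ a_P\cdot h\ge0\text{ for all }P\in\ext\}.
\]
The dependence of $a_P$ and $\sigma_f$ on $E$ is suppressed. On $N_\M(E)$ we have $\omega=\min_f\sigma_f$. Projecting a gamble orthogonally onto $V$ changes none of the numbers $a_P\cdot h$ and does not increase its norm. As the normal cones cover $\RR^s$, it follows that
\begin{align}
\Delta&=\max_{E\in\ext}\delta_E, &\text{where}\quad \delta_E&=\max_{h\in B_E}\min_{f\in\K}\sigma_f(h),\label{eq-delta}\\
d_{\max}&=\max_{E\in\ext}\gamma_E, &\text{where}\quad \gamma_E&=\min_{f\in\K}\max_{h\in B_E}\sigma_f(h).\label{eq-gamma}
\end{align}
Thus \eqref{eq-old} comes from the max-min inequality $\delta_E\le\gamma_E$.

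Since every $a_P$ is non-negative on $B_E$, for gambles $h_j\in B_E$ and weights $w_j\ge0$ we have
\begin{equation}\label{eq-mono}
\sigma_f\Big(\sum_j w_jh_j\Big)\ge\max_j w_j\sigma_f(h_j).
\end{equation}

\subsection{Central pairs}
We want a short list of gambles that can stand in for all of $B_E$. Let $\mathcal R_E$ be the set of pairs $(c,Q)$, where $c\in B_E$ and $Q$ is a symmetric positive semi-definite operator on $V$, such that $\operatorname{tr}Q\le1$ and
\begin{equation}\label{eq-relax}
a_{P'}\cdot Qa_P\ge0,\qquad \|Qa_P\|\le a_P\cdot c
\qquad\text{for all }P,P'\in\ext\setminus\{E\}.
\end{equation}
This set is convex and compact, and it contains $(h,hh^t)$ for every $h\in B_E$. One may think of $c$ and $Q$ as the first two moments of a distribution on $B_E$, although no such distribution need exist.

Because $E$ is an extreme point of a polytope, there is $h_0\in V$ with $\|h_0\|\le1/2$ and $a_P\cdot h_0>0$ for all $P\ne E$. For small $\eta>0$ the pair
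\begin{equation}\label{eq-interior}
(h_0,\ h_0h_0^t+\eta I)
\end{equation}
satisfies all the constraints strictly. In particular, the maximum of $\det Q$ over $\mathcal R_E$ is positive.

We call $(c,Q)\in\mathcal R_E$ \emph{$\kappa$-central} if $Q$ is positive definite and $h\cdot Q^{-1}h\le\kappa$ for all $h\in B_E$.

\begin{prop}\label{p-central}
A pair that maximizes $\det Q$ over $\mathcal R_E$ is $m$-central. A pair in $\mathcal R_E$ whose determinant is at least $5/6$ of the maximum is $2m$-central.
\end{prop}

\begin{proof}
Let $h\in B_E$ and $\xi=h\cdot Q^{-1}h$. For $0\le x<1$, the pair $(1-x)(c,Q)+x(h,hh^t)$ belongs to $\mathcal R_E$. Its determinant is $\varphi(x)\det Q$, where
\[
\varphi(x)=(1-x)^{m-1}(1-x+x\xi).
\]
At a maximizer, $0\ge\varphi'(0)=\xi-m$. If $\xi>2m$, then $x=1/(2m)$ gives
\[
\varphi(x)>(1-x)^{m-1}(2-x)\ge2(1-x)^{m-1/2}\ge\frac2{\sqrt e}>\frac65,
\]
so $\det Q$ is less than $5/6$ of the maximum.
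\end{proof}

If $(c,Q)$ is $\kappa$-central and $P\in\ext\setminus\{E\}$, then $a_P\cdot c\ge\|Qa_P\|>0$. We may therefore define the \emph{test gamble}
\begin{equation}\label{eq-test}
h_P=\frac{Qa_P}{a_P\cdot c}.
\end{equation}
The constraints \eqref{eq-relax} say precisely that all test gambles belong to $B_E$.

\begin{cor}\label{c-central}
Let $(c,Q)$ be $\kappa$-central and $h\in B_E$. Then:
\begin{enumerate}
\item[(i)] $(z\cdot h)^2\le\kappa\,z\cdot Qz$ for every $z\in V$;
\item[(ii)] $a_P\cdot h\le\kappa\,a_P\cdot c$ for every $P\in\ext$, and so $\sigma_f(h)\le\kappa\,\sigma_f(c)$ for every $f\in\K$.
\end{enumerate}
\end{cor}

\begin{proof}
Part (i) follows from the Cauchy--Schwarz inequality $(z\cdot h)^2\le(z\cdot Qz)(h\cdot Q^{-1}h)$. In (ii) we may assume $P\ne E$. Let $\alpha>0$ be the maximum of $a_P\cdot h$ over $B_E$. By (i) and \eqref{eq-test},
\[
\alpha^2\le\kappa\,a_P\cdot Qa_P=\kappa(a_P\cdot c)(a_P\cdot h_P)\le\kappa(a_P\cdot c)\,\alpha.\qedhere
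\]
\end{proof}

Part (ii) with $\kappa=m$ is a conic form of the classical Minkowski--Radon bound on the asymmetry of a convex body.

\subsection{Combining gambles}
The next proposition turns a random gamble that is good for each face on average into one gamble that is good for all of them. From now on,
\[
J=\lceil\log_2 (2m)\rceil,\qquad L=\lceil\log_2 (2n)\rceil.
\]

\begin{prop}\label{p-round}
Let $t>0$, $R\subseteq\K$, and let $\mu$ be a finitely supported probability distribution on $B_E$. Suppose that for each $f\in R$ the function $\sigma_f$ is at most $2mt$ on the support of $\mu$ and has mean at least $JLt$. Then some $y\in B_E$ satisfies $\sigma_f(y)\ge t$ for all $f\in R$.
\end{prop}

\begin{proof}
For $f\in R$, the random variable $Y_f=\sigma_f/(Jt)$ takes values in $[0,2^J]$ and has mean at least $L\ge1$. Put $p_{fj}=\mu(Y_f\ge2^j)$, so that $p_{f0}>0$. Taking means in the pointwise inequality
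\[
Y_f\le1+\sum_{j=0}^{J-1}2^j\,1_{\{Y_f\ge2^j\}}
\]
gives $\sum_{j<J}2^jp_{fj}\ge L-1\ge\ln n$.

For each level $j=0,\dots,J-1$, draw $2^j$ gambles from $\mu$, all draws being independent. Say that $f$ is \emph{served} if, for some $j$, a gamble $h$ drawn at level $j$ has $Y_f(h)\ge2^j$. The probability that $f$ is not served is
\[
\prod_{j<J}(1-p_{fj})^{2^j}<\exp\Big(-\sum_{j<J}2^jp_{fj}\Big)\le\frac1n.
\]
Hence there is an outcome in which all $f\in R$ are served. For this outcome, give each gamble drawn at level $j$ the weight $1/(2^jJ)$, and let $y$ be the weighted sum. The weights add up to one, so $y\in B_E$. By \eqref{eq-mono}, $\sigma_f(y)\ge t$ for all $f\in R$.
\end{proof}

\section{The distance between coherent extensions}\label{s-dist}

\subsection{The exact value}
For $E\in\ext$ and a non-empty $T\subseteq\ext$, let $g(E,T)$ be the vector from $E$ to the nearest point of the affine hull of $T$. Let $\mathcal G$ be the set of non-zero vectors $g(E,T)$ with $|T|\le m$. It has at most $v^{m+1}$ elements, each obtained by solving a linear system.

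\begin{thm}\label{t-exact}
The error equals $\displaystyle\Delta=\max_{g\in\mathcal G}\frac{\omega(g)}{\|g\|}$.
\end{thm}

\begin{proof}
By Proposition~\ref{p-omega} the maximum lies in $[0,\Delta]$, so assume $\Delta>0$. Choose $h$ with $\|h\|\le1$ and $\omega(h)=\Delta$. Let $E$ minimize $P(h)$ over $\ext$, let $P_f$ maximize it over $\ext_f$, and let $\mathcal C$ be the convex hull of the $P_f$. Let $Y$ be the point of $\mathcal C$ nearest to $E$, and put $g=Y-E$. Since $(P-E)\cdot h\ge\Delta$ for $P\in\mathcal C$, we have $\|g\|\ge\Delta$. The choice of $Y$ gives $(P-Y)\cdot g\ge0$ for $P\in\mathcal C$, and therefore
\[
\omega(g)\ge\min_f\,(P_f-E)\cdot g\ge\|g\|^2\ge\Delta\|g\|.
\]
It remains to see that $g\in\mathcal G$. The point $Y$ is a convex combination of those $P_f$ with $(P_f-Y)\cdot g=0$. They lie in an affine space of dimension $m-1$, so by Carath\'eodory's theorem a set $T$ of at most $m$ of them suffices. The affine hull of $T$ contains $Y$ and is orthogonal to $g$. Hence $g=g(E,T)$.
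\end{proof}

\subsection{The accuracy of the known bound}

\begin{thm}\label{t-old}
For every assessment, $d_{\max}\le m\Delta$. For every $s\ge3$ there are assessments with $m=s-1$, $v=s$ and $n=2s-1$ for which $d_{\max}/\Delta$ is arbitrarily close to $s-1$.
\end{thm}

\begin{proof}
Apply Corollary~\ref{c-central}(ii) to an $m$-central pair at $E$. This gives $\gamma_E\le m\min_f\sigma_f(c)\le m\delta_E$, which proves the inequality.

For the examples, let $m=s-1$ and identify the affine hull of the probability simplex isometrically with $\RR^{m-1}\times\RR$, placing the uniform distribution at the origin. Every affine function on this space has the form $P\mapsto P(f)$ for a gamble $f$. Choose unit vectors $u_1,\dots,u_m\in\RR^{m-1}$ with sum zero and $u_i\cdot u_j=-1/(m-1)$ for $i\ne j$. For $\eta>0$, let $\M$ be the simplex with vertices
\[
E=0,\qquad P_j=\theta(u_j,\eta)\quad(j=1,\dots,m),
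\]
where $\theta>0$ is so small that all vertices are strictly positive probability vectors. Let $\K$ contain one gamble exposing each facet of $\M$ and one exposing each $P_j$, assessed at their minima over $\M$.

The credal set of any extension contains $P_1,\dots,P_m$, and so also their centroid $\theta(0,\eta)$. Every vertex of $\M$ is thus within distance $\theta\eta$ of it, whence $\Delta\le\theta\eta$.

On the other hand, the vector $h_j=(\eta(m-1)u_j,1)$ satisfies $(P_i-E)\cdot h_j=0$ for $i\ne j$ and $(P_j-E)\cdot h_j=m\theta\eta$. It therefore belongs to $N_\M(E)$. Every assessed face contains some $P_j$, so
\[
d_{\max}\ge\min_j d_E(E,P_j)\ge\frac{m\theta\eta}{\sqrt{1+\eta^2(m-1)^2}}.
\]
In particular $\Delta>0$, and $d_{\max}/\Delta\to m$ as $\eta\to0$.
\end{proof}

\subsection{Improved bounds}
In the examples above, each single face reaches far from $E$, while an average of several faces stays close to it. The new bound uses such averages, and evaluates them only on the test gambles.

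For each $E\in\ext$ choose a $2m$-central pair $(c,Q)$. For $g\in\K$ put
\[
R_g=\{f\in\K\colon\sigma_f(c)\le\sigma_g(c)\},
\]
and let $U_g$ be the value of the linear program
\begin{equation}\label{eq-game}
U_g=\min_\lambda\ \max_{P\in\ext\setminus\{E\}}\ \sum_{f\in R_g}\lambda_f\,\sigma_f(h_P),
\end{equation}
where $\lambda$ ranges over the probability vectors on $R_g$. Define
\begin{equation}\label{eq-new}
\beta_E=\min_{g\in\K}\sqrt{2m\,\sigma_g(c)\,U_g},
\qquad
d_*=\max_{E\in\ext}\min\{\beta_E,\gamma_E\}.
\end{equation}

\begin{thm}\label{t-main}
For every choice of the $2m$-central pairs,
\[
\Delta\le d_*\le d_{\max}
\qquad\text{and}\qquad
d_*\le\min\big\{m,\sqrt{8mJL}\,\big\}\,\Delta.
\]
\end{thm}

\begin{proof}
In view of \eqref{eq-delta}, \eqref{eq-gamma} and Theorem~\ref{t-old}, it suffices to show for each $E$ that
\begin{equation}\label{eq-local}
\delta_E\le\beta_E\le\sqrt{8mJL}\ \delta_E.
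\end{equation}

For the first inequality, assume $\delta_E>0$ and let $h\in B_E$ attain it. For every $f\in\K$ choose $P_f\in\ext_f$ with $a_{P_f}\cdot h\ge\delta_E$; necessarily $P_f\ne E$. Fix $g\in\K$, let $\lambda$ be optimal in \eqref{eq-game}, and put $z=\sum_{f\in R_g}\lambda_fa_{P_f}$. Then $z\cdot h\ge\delta_E$, while every test gamble satisfies
\[
0\le z\cdot h_P\le\sum_{f\in R_g}\lambda_f\sigma_f(h_P)\le U_g.
\]
Moreover, $0<a_{P_f}\cdot c\le\sigma_g(c)$ for $f\in R_g$. Corollary~\ref{c-central}(i) and \eqref{eq-test} now yield
\[
\delta_E^2\le2m\,z\cdot Qz
=2m\sum_{f\in R_g}\lambda_f\,(a_{P_f}\cdot c)(z\cdot h_{P_f})
\le2m\,\sigma_g(c)\,U_g.
\]
Minimizing over $g$ gives $\delta_E\le\beta_E$.

For the second inequality, assume $\beta_E>0$ and put
\[
t=\frac{\beta_E}{\sqrt{2mJL}},\qquad R=\{f\in\K\colon\sigma_f(c)<t\}.
\]
We must show that $\delta_E\ge t/2$. If $R$ is empty, the gamble $c$ shows that $\delta_E\ge t$. Otherwise $R=R_g$, where $g$ maximizes $\sigma_g(c)$ over $R$. Then $\beta_E^2\le2m\,\sigma_g(c)U_g\le2mt\,U_g$, so $U_g\ge JLt$.

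By the minimax theorem applied to \eqref{eq-game}, there is a distribution $\mu$ on the test gambles under which each $\sigma_f$, $f\in R$, has mean at least $U_g$. By Corollary~\ref{c-central}(ii), these functions are at most $2mt$ on $B_E$. Proposition~\ref{p-round} provides $y\in B_E$ with $\sigma_f(y)\ge t$ for $f\in R$. For $f\notin R$ we have $\sigma_f(c)\ge t$. Hence, by \eqref{eq-mono}, the gamble $(c+y)/2\in B_E$ has $\sigma_f\ge t/2$ for all $f\in\K$.
\end{proof}

The factor $\sqrt{8mJL}$ is smaller than $m$ when $8JL<m$. This excludes lower probabilities, for which $n=2^s-2$. The same central pairs, however, also give bounds of arbitrary accuracy for every $n$.

Let $0<\varepsilon\le1$, and write $|x|=(x\cdot Q^{-1}x)^{1/2}$ for the $2m$-central pair chosen at $E$. Take a basis $b_1,\dots,b_m$ of $V$ that is orthogonal for the corresponding inner product and satisfies $1/2\le|b_i|\le1$. Consider the gambles
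\begin{equation}\label{eq-grid}
\varepsilon c+\frac{\varepsilon}{2m}\sum_{i=1}^mk_ib_i,
\qquad k_i\in\mathbb Z,\quad -\frac{6m^{3/2}}{\varepsilon}\le k_i\le\frac{6m^{3/2}}{\varepsilon}.
\end{equation}
Let $\mathcal G_\varepsilon$ be the set of all non-zero gambles of this form, as $E$ ranges over $\ext$. It has at most $v(13m^{3/2}/\varepsilon)^m$ elements, however narrow the normal cones may be.

\begin{thm}\label{t-eps}
The number $d_\varepsilon=(1+2\varepsilon)\max_{g\in\mathcal G_\varepsilon}\omega(g)/\|g\|$ satisfies
\[
\Delta\le d_\varepsilon\le(1+2\varepsilon)\Delta.
\]
\end{thm}

\begin{proof}
The second inequality follows from Proposition~\ref{p-omega}. For the first, assume $\Delta>0$ and choose $E$ and $h\in B_E$ with $\omega(h)=\Delta$. Since $|h|^2\le2m$, the coordinates of $h$ in the basis $(b_i)$ are at most $\sqrt{8m}$ in absolute value. Round them towards zero to multiples of $\varepsilon/(2m)$, and call the result $x$. Then $g=\varepsilon c+x$ has the form \eqref{eq-grid}, and $|x-h|\le\varepsilon/(2\sqrt m)$. Since $\operatorname{tr}Q\le1$, we have $\|x-h\|\le|x-h|\le\varepsilon$, and so $\|g\|\le1+2\varepsilon$.

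For $P\ne E$, Corollary~\ref{c-central}(ii) gives $a_P\cdot Qa_P=(a_P\cdot c)(a_P\cdot h_P)\le2m(a_P\cdot c)^2$. By the Cauchy--Schwarz inequality,
\[
a_P\cdot(h-x)\le\sqrt{2m}\,(a_P\cdot c)\,|x-h|\le\varepsilon\,a_P\cdot c.
\]
Thus $a_P\cdot g\ge a_P\cdot h\ge0$ for all $P\in\ext$. It follows that $g\in N_\M(E)$ and $\omega(g)\ge\omega(h)=\Delta$. In particular $g\ne0$, and $\omega(g)/\|g\|\ge\Delta/(1+2\varepsilon)$.
\end{proof}

\section{Algorithm}\label{s-alg}

\subsection{Outline}
The input consists of a rational assessment and the list $\ext$, which is also needed to evaluate \eqref{eq-old}. Running times refer to the binary length $\ell$ of this input. At each extreme point the algorithm finds a central pair, solves the $n$ linear programs \eqref{eq-game}, and compares $\beta_E$ with $\gamma_E$. It returns the rational number $d_*^2$.

\subsection{The steps and their complexity}

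\begin{prop}\label{p-time}
One can compute, in deterministic polynomial time, rational $2m$-central pairs at all extreme points, the resulting value $d_*^2$, and a coherent extension $\lpr$ with $d(\lpr,\underline E)\ge d_*/\sqrt{8mJL}$.
\end{prop}

\begin{proof}
\emph{Central pairs.} Use coordinates given by a basis of $V$ chosen among the $a_P$. The set
\[
\{(c,Q,x)\colon(c,Q)\in\mathcal R_E,\ x\ge0,\ x^m\le\det Q\}
\]
is convex, because $\det^{1/m}$ is concave on the positive semi-definite operators. Membership of a rational point can be tested exactly in polynomial time, and the set lies in a ball of radius $2^{\mathrm{poly}(\ell)}$. The vector $h_0$ in \eqref{eq-interior} can be found by linear programming. We can then choose $\eta$ and $x$ so that all constraints hold with slack at least $2^{-\mathrm{poly}(\ell)}$. Hence the set contains a known ball of radius $2^{-\mathrm{poly}(\ell)}$.

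For a convex body with these properties, the ellipsoid method finds a rational point that is within distance $\zeta$ of the body and maximizes a given linear function up to $\zeta$, in time polynomial in $\ell$ and $\log(1/\zeta)$ \cite[Section 4.3]{gls}. Moving this point slightly towards the centre of the inner ball makes it exactly feasible. The maximum of $x$ is at least $2^{-\mathrm{poly}(\ell)}$, so in polynomial time we reach at least $1-1/(6m)$ times this maximum. Since $(1-1/(6m))^m\ge5/6$, the resulting pair is $2m$-central by Proposition~\ref{p-central}.

\emph{The bound.} The values $U_g$, and so $\beta_E^2$, are found by linear programming. The distance $d_E(E,P)$ is the norm of the projection of $a_P$ onto $N_\M(E)$. Thus $\gamma_E^2$ is found by convex quadratic programming, as in \cite{skulj}, and such programs can be solved exactly in polynomial time \cite{ktk}.

\emph{The extension.} Take $E$ attaining $d_*$, which we may assume positive, and follow the second half of the proof of Theorem~\ref{t-main}. Comparisons with $t$ are exact because $t^2$ is rational. Proposition~\ref{p-round} uses fewer than $4m$ draws. Given some of them, the conditional expected number of unserved $f$ is an explicit sum of products. We fix the draws one at a time, keeping this number below one. This yields $h\in B_E$ with $\omega(h)\ge d_*/\sqrt{8mJL}$, and the proof of Proposition~\ref{p-omega} gives the extension.
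\end{proof}

The basis in \eqref{eq-grid} is obtained by Gram--Schmidt orthogonalization and scaling by powers of two. For rational $\varepsilon$, the bound $d_\varepsilon$ therefore costs $(2m/\varepsilon)^{O(m)}$ times a polynomial in the input length. For lower probabilities $v\le s!$ \cite{wallner}, so the cost is $2^{O(s\log(s/\varepsilon))}$ times a polynomial in the length of the numbers involved. For comparison, the estimate in \cite{skulj} for the number of quadratic programs behind $d_{\max}$, before filtering, is $(s-1)^2(s!)^2/(2^s-2)=2^{\Theta(s\log s)}$.

Theorem~\ref{t-exact} gives $\Delta^2$ exactly in time $v^{m+1}\mathrm{poly}(\ell)$. For fixed $s$ this is polynomial in the length of the assessment alone.

\subsection{Limits of efficient approximation}
We use the following covering problem. An instance consists of non-empty sets $A_1,\dots,A_r\subseteq\{1,\dots,k\}$ and a non-empty family of non-empty sets $C\subseteq\{1,\dots,r\}$, called clauses. A set $S\subseteq\{1,\dots,k\}$ is \emph{satisfying} if every clause contains an index $j$ with $A_j\subseteq S$. Let $\tau$ be the least size of a satisfying set. This is the minimum monotone satisfying assignment problem of depth three. Dinur and Safra \cite{ds} proved that, for every fixed $\varepsilon\in(0,1)$, it is NP-hard to approximate $\tau$ within a factor $2^{(\log N)^{1-\varepsilon}}$, where $N$ is the size of the instance.

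\begin{thm}\label{t-hard}
Fix $\varepsilon\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm computes from an assessment and its extreme points a number $D$ with
\[
\Delta\le D\le2^{(\log s)^{1-\varepsilon}}\Delta.
\]
This holds even if $\M$ is a simplex and $n\le3s$.
\end{thm}

\begin{proof}
Take an instance of the covering problem. By adding unused elements we may assume that there are at most $k$ clauses.

\emph{A point configuration.} Let $H=4(k+r)$. Write vectors in $\RR^k\times\RR^r$ as $h=(z,w)$, and define vectors $p_j$ and $b_{ij}$ by
\[
p_j\cdot h=Hw_j,\qquad b_{ij}\cdot h=z_i-Hw_j\quad(i\in A_j).
\]
Let $x_1,\dots,x_q$ list the origin, the points $p_j$, and the \emph{outer} points $Hp_j$ and $Hb_{ij}$. Call a set of these points \emph{marked} if it is a single outer point, or equals $\{p_j\colon j\in C\}$ for a clause $C$. Put
\[
\omega_0(h)=\min_{F\text{ marked}}\ \max_{x\in F}x\cdot h-\min_lx_l\cdot h,
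\qquad\Gamma=\max_{\|h\|\le1}\omega_0(h).
\]
We claim that
\begin{equation}\label{eq-Gamma}
\frac{2}{3\sqrt\tau}\le\Gamma\le\frac1{\sqrt\tau}.
\end{equation}

Let $\|h\|\le1$. If $x\cdot h\le0$ for some outer point $x$, then $\min_lx_l\cdot h$ is attained at an outer point, so $\omega_0(h)=0$. Otherwise this minimum is zero, and $0<Hw_j<z_i$ whenever $i\in A_j$. Every clause then contains some $j$ with $Hw_j\ge\omega_0(h)$. Hence $\{i\colon z_i>\omega_0(h)\}$ is satisfying, and $\tau\,\omega_0(h)^2\le1$.

Conversely, let $S$ be a satisfying set of size $\tau$, and define
\[
z_i=1_S(i)+\frac2H,\qquad Hw_j=1_{\{A_j\subseteq S\}}+\frac1H.
\]
All $p_j\cdot h$ and $b_{ij}\cdot h$ are at least $1/H$, and every clause contains some $j$ with $p_j\cdot h\ge1$. Thus $\omega_0(h)\ge1$. Also $\|h\|\le\sqrt\tau+2(\sqrt k+\sqrt r)/H\le\frac32\sqrt\tau$. This proves \eqref{eq-Gamma}.

\emph{A credal set.} Replace $x_l$ by $y_l=(x_l,\mathbf e_l/(12k))\in\RR^{k+r+q}$, where $\mathbf e_l$ is the $l$-th unit vector of $\RR^q$. The points $y_l$ are affinely independent. Let $\Gamma'$ be defined like $\Gamma$, using these points. Then $|\Gamma'-\Gamma|\le1/(6k)$, and since $\tau\le k$,
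\[
\frac1{2\sqrt\tau}\le\Gamma'\le\frac2{\sqrt\tau}.
\]
Let $s=2(k+r+q)$, let $P_0$ be the uniform distribution on $s$ states, and put $P_l=P_0+\theta(y_l,-y_l)$. Here $\theta>0$ is a rational number of polynomial length that makes all coordinates positive. The probability vectors $P_1,\dots,P_q$ are affinely independent, and hence linearly independent.

For every $F\subseteq\{1,\dots,q\}$ that indexes a marked set or omits exactly one index, find a rational gamble $f_F$ with $P_l(f_F)=0$ for $l\in F$ and $P_l(f_F)=1$ for $l\notin F$. Let $\K$ consist of these gambles, together with $\pm g$ for $g$ in a rational basis of the orthogonal complement of $P_1,\dots,P_q$. Assess all of them at zero. Then $n\le(q+k)+q+2s\le3s$, the credal set is the simplex with vertices $P_1,\dots,P_q$, and every assessment is attained, so $\lpr_\K$ is coherent.

The assessed faces are those spanned by the marked sets, the facets, and $\M$ itself. There are at least two outer points, so each face of the last two kinds contains a marked singleton and does not affect the minimum in \eqref{eq-omega}. The map $y\mapsto\theta(y,-y)$ multiplies lengths by $\sqrt2\,\theta$. Therefore $\Delta=\sqrt2\,\theta\,\Gamma'$, and
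\[
\frac\tau4\le\frac{2\theta^2}{\Delta^2}\le4\tau.
\]
An approximation of $\Delta$ within a factor $\rho$ thus approximates $\tau$ within $16\rho^2$. The construction takes polynomial time and $s=N^{O(1)}$. For $\rho=2^{(\log s)^{1-\varepsilon}}$ and large $N$, we have $16\rho^2\le2^{(\log N)^{1-\varepsilon/2}}$, so the result of Dinur and Safra applies.
\end{proof}

\begin{rem}
The reduction changes sizes and approximation factors only polynomially. Hardness of the covering problem within a fixed power of $N$ would therefore give hardness of $\Delta$ within a fixed power of $s$. For a polynomial hardness result for the covering problem, conditional on the Hypergraph Dense-vs-Random Conjecture, see \cite[Theorem 1.6]{cmv}.
\end{rem}

\section{Conclusions}\label{s-concl}
The error of a finitely specified coherent lower prevision can be computed exactly in polynomial time when the number of states is fixed, and to any relative accuracy at a cost exponential only in the dimension. In polynomial time from the extreme points, it can be bounded within a factor of order $\sqrt{s\log s\log(2n)}$, whereas the previous bound can lose a factor arbitrarily close to $s-1$. The new bound comes with an explicit extension that certifies its accuracy on the given instance.

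These are worst-case guarantees, and we have not tested the algorithms numerically. We also do not know whether the exponent $1/2$ is optimal. For polynomially many assessments, the best factor achievable in polynomial time lies between $2^{(\log s)^{1-\varepsilon}}$ and $O(\sqrt s\log s)$, assuming $\mathrm P\ne\mathrm{NP}$. Another open question is the worst-case ratio $d_{\max}/\Delta$ within the class of coherent lower probabilities.

\end{document}
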